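\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Chaos and Superconcentration for Poisson Functionals\\
via the Law of Total Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
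\maketitle

\begin{abstract}
Bhattacharjee and O'Clarey showed that superconcentration and chaos under the
Ornstein--Uhlenbeck dynamics are equivalent for square-integrable functionals of a
Poisson process with $\sigma$-finite intensity measure. We give a short proof of
their theorem, with slightly better parameters. We condition on the points that
survive the perturbation and apply the law of total variance once. Its two terms
are estimated by the Poincar\'e inequality and an elementary lower bound, both of
which are proved here. The argument needs no chaos expansion, no covariance
identity and no monotonicity in time. When the add-one cost is square-integrable,
repeating the same step also gives their variance identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Poincar\'e inequality is often the first tool used to bound the fluctuations of
a function of many random inputs. When it overestimates the order of the variance,
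the function is called \emph{superconcentrated}. Chatterjee \cite{Cha08,Cha14}
discovered that this happens precisely when the gradient of the function
decorrelates under a small perturbation of the inputs, a property called
\emph{chaos}.

Chaos is a relative of the noise sensitivity of Benjamini, Kalai and Schramm
\cite{BKS}. Its link with the variance has been developed for first- and
last-passage percolation by Ahlberg, Deijfen and Sfragara \cite{ADSa,ADSb}, and for
Bernoulli percolation by Nguyen \cite{Ngu}. Bhattacharjee and O'Clarey \cite{BO}
established the equivalence on the Poisson space and applied it in stochastic
geometry.

The proofs in \cite{Cha08,ADSb,BO} have two stages. One first represents the
variance as a time integral of gradient correlations, and then shows that these
correlations decrease in time. On the Poisson space, both stages have been based on
the Fock space representation; see \cite[Section 8]{Last} for the first and
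\cite[Section 4.2]{BO} for the second. The purpose of this note is to show that
neither stage is needed for the equivalence. It can be read off from a single
conditioning at a single time.

Let $(\X,\mathcal X)$ be a measurable space, and let $\Nb$ be the space of
$\sigma$-finite counting measures on $\X$, with the $\sigma$-algebra generated by
the maps $\mu\mapsto\mu(B)$, $B\in\mathcal X$. Let $\eta$ be a Poisson process on
$\X$ with $\sigma$-finite intensity measure $\lambda$. For a measurable
$F:\Nb\to\R$, the \emph{add-one} and \emph{remove-one costs} are
\[
D_xF(\mu)=F(\mu+\delta_x)-F(\mu),\qquad
D_x^-F(\mu)=F(\mu)-F(\mu-\delta_x),
\]
the latter for points $x$ of $\mu$. We write $F\in L^2_\eta$ if
$\E F(\eta)^2<\infty$. For such $F$, the \emph{Poincar\'e inequality}
\cite{Wu,LP11} states that
\begin{equation}\label{eq:poincare}
\Var F(\eta)\le \En(F):=\E\int_\X (D_xF(\eta))^2\,\lambda(\dd x).
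\end{equation}

\begin{definition}\label{def:sc}
Let $\eps>0$. A functional $F\in L^2_\eta$ is \emph{$\eps$-superconcentrated} if
$\Var F(\eta)\le\eps\,\En(F)$.
\end{definition}

The \emph{Ornstein--Uhlenbeck perturbation} $\eta^t$, $t\ge0$, is obtained by
keeping each point of $\eta$ independently with probability $e^{-t}$ and adding an
independent Poisson process with intensity measure $(1-e^{-t})\lambda$. It has the
same law as $\eta$. If $\En(F)<\infty$, then
\[
C_t(F):=\E\int_\X D_xF(\eta)\,D_xF(\eta^t)\,\lambda(\dd x)
\]
converges absolutely by the Cauchy--Schwarz inequality, and $C_0(F)=\En(F)$.

\begin{definition}\label{def:chaos}
Let $\eps,\delta>0$. A functional $F\in L^2_\eta$ is
\emph{$(\eps,\delta)$-chaotic} if $C_t(F)\le\eps\,\En(F)$ for all $t\ge\delta$. As
in \cite{BO}, this is regarded as satisfied when $\En(F)=\infty$.
\end{definition}

These are Definitions 1.1 and 1.2 of \cite{BO}. There they are stated for families
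$(\eta_s,F_s)_{s>0}$ with $\eps_s,\delta_s\to0$, and the inequalities are imposed
for each $s$. We may therefore work with one functional at a time.

\medskip
\noindent\textbf{Notation.} All statements concern distributions, so we take our
Poisson processes to be sums of Dirac measures \cite[Corollary 3.7]{LP18}. Points
are counted with multiplicity. We write $\eta\cap\eta^t$ for the points of $\eta$
kept in the construction of $\eta^t$, and intersections of subsets of $\eta$ and
$\eta^t$ are understood in the same way. If $\X$ is a Borel space and $\lambda$ has
no atoms, this is almost surely the ordinary intersection.

\section{Main results}\label{sec:main}

\subsection{Equivalence of chaos and superconcentration}\label{sec:equiv}

Throughout, $\eta$ is a Poisson process with $\sigma$-finite intensity measure
$\lambda$ on an arbitrary measurable space.

\begin{theorem}\label{thm:main}
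Let $F\in L^2_\eta$ and $\eps,\delta>0$.
\begin{enumerate}[(i)]
\item If $F$ is $\eps$-superconcentrated, then it is
$\big(\eps/(1-e^{-\delta}),\delta\big)$-chaotic. In particular, it is
$(\eps e^\delta/\delta,\delta)$-chaotic.
\item If $F$ is $(\eps,\delta)$-chaotic, then it is
$(\eps e^{-\delta}+1-e^{-\delta})$-superconcentrated. In particular, it is
$(\eps+\delta)$-superconcentrated.
\end{enumerate}
\end{theorem}

Applied to each member of a family $(\eta_s,F_s)$, the two particular assertions
are exactly \cite[Theorem 2.1]{BO}. The theorem follows at once from the next pair
of inequalities.

\begin{prop}\label{prop:key}
Let $F\in L^2_\eta$ with $\En(F)<\infty$. Then for every $t>0$,
\begin{equation}\label{eq:key}
0\le(1-e^{-t})\,C_t(F)\le\Var F(\eta)\le e^{-t}\,C_t(F)+(1-e^{-t})\,\En(F).
\end{equation}
\end{prop}

The form of \eqref{eq:key} is due to Chatterjee, who proved its analogue for maxima
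of Gaussian vectors in \cite[Theorem 3.2]{Cha08} by the two-stage method. Our
contribution is the direct derivation. Given the kept points, $\eta$ and $\eta^t$
are independent copies of each other, so $C_t(F)$ is the mean square of a
conditional expectation of $DF$. This one quantity bounds the variance due to the
kept points from above, and the variance due to the resampled points from below.

The separate ingredients are known. Writing a correlation as the mean square of a
conditional expectation is the device used for monotonicity in
\cite[Lemma 3.5]{Cha08}, where it is credited to Ledoux; see also the coupling in
\cite[Section 2]{ADSa}. Our bounds on the conditional variance are in the spirit of
the local Poincar\'e inequalities and their reverse forms for Markov semigroups
\cite[Chapter 4]{BGL}.

\subsection{The variance identity and pivotal sets}\label{sec:identity}

The variance identity \cite[Theorem 2.2]{BO} is not used in proving Theorem
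\ref{thm:main}. It is a by-product of the same argument, as is the monotonicity.

\begin{theorem}\label{thm:var}
Let $F\in L^2_\eta$ with $\En(F)<\infty$. Then $t\mapsto C_t(F)$ is
non-increasing, and
\[
\Var F(\eta)=\int_0^\infty e^{-t}C_t(F)\,\dd t
=\int_0^\infty\E\bigg[\sum_{x\in\eta\cap\eta^t}
D_x^-F(\eta)\,D_x^-F(\eta^t)\bigg]\dd t .
\]
\end{theorem}

The first equality is the variance case of the covariance identity
\cite[Theorem 20.2]{LP18}, which is thus reproved here. For functionals whose
costs are indicators up to sign, everything can be expressed through the
\emph{pivotal sets} $A^t=\{x\in\eta^t: D^-_xF(\eta^t)\ne0\}$, as in
\cite[Corollary 2.3]{BO}.

\begin{corollary}\label{cor:sets}
Let $F\in L^2_\eta$ with $\En(F)<\infty$, and suppose that
$D_xF(\mu)D_xF(\mu')\in\{0,1\}$ for all $x\in\X$ and $\mu,\mu'\in\Nb$. Then
\[
\E|A^0\cap A^t|=e^{-t}C_t(F)\quad(t\ge0),\qquad
\Var F(\eta)=\int_0^\infty\E|A^0\cap A^t|\,\dd t .
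\]
Moreover, $F$ is $(\eps,\delta)$-chaotic if and only if
\begin{equation}\label{eq:setchaos}
e^{t}\,\E|A^0\cap A^t|\le\eps\,\E|A^0|\qquad\text{for all }t\ge\delta .
\end{equation}
\end{corollary}

\begin{remark}
Condition \eqref{eq:setchaos} is the one used in the proof of
\cite[Corollary 2.3]{BO}. The definition displayed in \cite[(1.4)]{BO} has $e^{-t}$
in place of $e^t$, and so reads $e^{-2t}C_t(F)\le\eps\,\En(F)$ for $t\ge\delta$.
Since $C_t(F)$ is non-negative and non-increasing, that version holds if and only
if $F$ is $(e^{2\delta}\eps,\delta)$-chaotic. The difference is immaterial as
$\delta\to0$.
\end{remark}

Section \ref{sec:app} illustrates the results on an example from \cite{BO}. All
statements of the present section are proved in Section \ref{sec:proofs}.

\section{An application to box-crossings}\label{sec:app}

Let $\eta$ be a stationary Poisson process on $\R^2$, and let $s>1$. Let $F_s$ be
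the indicator that the union of the closed unit discs centred at the points of
$\eta$ contains a left-to-right crossing of $[-s,s]^2$. Write $A_s^t$ for its
pivotal sets.

\begin{corollary}
For every intensity and all $s>1$ and $t>0$,
\[
\E|A_s^0\cap A_s^t|\le\frac{1}{4(e^t-1)} .
\]
\end{corollary}

\begin{proof}
The cost $D_xF_s$ takes values in $\{0,1\}$ and vanishes for
$x\notin[-s-1,s+1]^2$, so $\En(F_s)<\infty$. By Corollary \ref{cor:sets} and the
lower bound on the variance in \eqref{eq:key},
\[
\E|A_s^0\cap A_s^t|=e^{-t}C_t(F_s)\le\frac{\Var F_s(\eta)}{e^t-1}
\le\frac1{4(e^t-1)} .\qedhere
\]
\end{proof}

Thus the overlap stays bounded as the box grows. At the critical intensity one has
$\E|A_s^0|\to\infty$ (see \cite[Section 3.1]{BO}), and the chaos of the pivotal set
proved there follows.

\section{Proofs of main results}\label{sec:proofs}

Section \ref{sec:prelim} records the tools. The equivalence is proved in Section
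\ref{sec:proofequiv}, and the variance identity in Section \ref{sec:proofvar}.
Section \ref{sec:proofpoincare} gives an elementary proof of the classical
inequality \eqref{eq:poincare}, so that no Fock space argument enters indirectly.

\subsection{Poisson space preliminaries}\label{sec:prelim}

Let $\zeta$ be a Poisson process with $\sigma$-finite intensity measure $\nu$. We
use the following textbook facts \cite[Chapters 3--5]{LP18}. A sum of independent
Poisson processes is Poisson, and the intensity measures add. The restrictions of
$\zeta$ to disjoint sets are independent Poisson processes. If each point of
$\zeta$ is kept independently with probability $p$, the kept and the deleted points
form independent Poisson processes with intensity measures $p\nu$ and $(1-p)\nu$.
Finally, the \emph{Mecke formula}
\begin{equation}\label{eq:mecke}
\E\sum_{x\in\zeta}h(x,\zeta-\delta_x)=\E\int_\X h(x,\zeta)\,\nu(\dd x)
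\end{equation}
holds for measurable $h\ge0$, and hence for signed $h$ whenever either side is
finite for $|h|$.

\begin{lemma}\label{lem:two}
If $H\in L^2_\zeta$ and the right-hand side below is finite, then
\[
\int_\X\big(\E D_xH(\zeta)\big)^2\,\nu(\dd x)\le\Var H(\zeta)
\le\E\int_\X\big(D_xH(\zeta)\big)^2\,\nu(\dd x).
\]
\end{lemma}

The upper bound is \eqref{eq:poincare}. The lower bound is also well known, being
the first term of \cite[Theorem 1.1]{LP11}. We prove it directly by testing against
a linear statistic, in the manner of Cacoullos \cite{Cac}.

\begin{proof}[Proof of the lower bound]
Put $m(x)=\E D_xH(\zeta)$, so that $m\in L^2(\nu)$ by Jensen's inequality. Fix
$B\in\mathcal X$ with $\nu(B)<\infty$, and set
\[
S=\sum_{x\in\zeta}\one_B(x)m(x),\qquad a=\int_Bm^2\,\dd\nu<\infty .
\]
By \eqref{eq:mecke}, $\E S=\int_Bm\,\dd\nu$ and $\Var S=a$. The same holds with
$|m|$ in place of $m$, so $H(\zeta)\sum_{x\in\zeta}\one_B(x)|m(x)|$ is integrable.
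We may therefore use \eqref{eq:mecke} again to get
\[
\Cov(H(\zeta),S)
=\int_Bm(x)\big(\E H(\zeta+\delta_x)-\E H(\zeta)\big)\,\nu(\dd x)=a .
\]
The Cauchy--Schwarz inequality gives $a^2\le a\Var H(\zeta)$, and so
$a\le\Var H(\zeta)$. Now let $B\uparrow\X$.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:equiv}}\label{sec:proofequiv}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Put $p=e^{-t}$ and write
\begin{equation}\label{eq:split}
\eta=\xi+\zeta,\qquad \eta^t=\xi+\zeta',
\end{equation}
where $\xi$, $\zeta$ and $\zeta'$ consist of the kept, deleted and added points.
They are independent Poisson processes with intensity measures $p\lambda$,
$(1-p)\lambda$ and $(1-p)\lambda$. Define $G_p(\mu)=\E F(\mu+\zeta)$ if
$F(\mu+\zeta)$ is integrable, and $G_p(\mu)=0$ otherwise. Since $\En(F)<\infty$,
both $F(\eta)$ and $F(\eta+\delta_x)$ are integrable for $\lambda$-almost every
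$x$. For such $x$, Fubini's theorem gives, almost surely,
\begin{equation}\label{eq:cond}
G_p(\xi)=\E[F(\eta)\mid\xi],\qquad D_xG_p(\xi)=\E[D_xF(\eta)\mid\xi].
\end{equation}
Given $\xi$, the processes $\eta$ and $\eta^t$ are independent and identically
distributed. Hence
\begin{equation}\label{eq:square}
C_t(F)=\E\int_\X\big(D_xG_p(\xi)\big)^2\,\lambda(\dd x)\ge0 .
\end{equation}
By the law of total variance,
\[
\Var F(\eta)=\Var G_p(\xi)+\E\Var(F(\eta)\mid\xi).
\]
For the first term, the Poincar\'e inequality for $\xi$ and \eqref{eq:square} give
\[
0\le\Var G_p(\xi)\le p\,C_t(F).
\]
For the second, fix $\xi$ and apply Lemma \ref{lem:two} to the process $\zeta$ and
the functional $H=F(\xi+\cdot)$. The hypotheses hold for almost every $\xi$ by
Fubini's theorem. Averaging over $\xi$ and using \eqref{eq:cond} and
\eqref{eq:square}, we obtain
\[
(1-p)\,C_t(F)\le\E\Var(F(\eta)\mid\xi)\le(1-p)\,\En(F).
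\]
Adding the last two displays gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\En(F)=\infty$, all the conclusions hold trivially, so assume
$\En(F)<\infty$. In case (i), \eqref{eq:key} gives for every $t\ge\delta$ that
\[
C_t(F)\le\frac{\Var F(\eta)}{1-e^{-t}}\le\frac{\eps}{1-e^{-\delta}}\,\En(F)
\le\frac{\eps e^\delta}{\delta}\,\En(F),
\]
where the last step uses $e^\delta-1\ge\delta$. In case (ii), \eqref{eq:key} at
$t=\delta$ gives
\[
\Var F(\eta)\le(\eps e^{-\delta}+1-e^{-\delta})\,\En(F)
\le(\eps+\delta)\,\En(F).\qedhere
\]
\end{proof}

\subsection{Proofs of results in Section \ref{sec:identity}}\label{sec:proofvar}

\begin{proof}[Proof of Theorem \ref{thm:var}]
For $p\in[0,1]$, define $G_p$ as above, let $\xi_p$ be a Poisson process with
intensity measure $p\lambda$, and put
\[
v(p)=\Var G_p(\xi_p),\qquad
c(p)=\E\int_\X\big(D_xG_p(\xi_p)\big)^2\,\lambda(\dd x).
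\]
Then $v(0)=0$ and $v(1)=\Var F(\eta)$. Also $0\le c(p)\le\En(F)$ by
\eqref{eq:cond} and Jensen's inequality, and $c(e^{-t})=C_t(F)$ by
\eqref{eq:square}.

Let $0\le q<p\le1$. Realise $\eta$ as $\xi_q+\chi+\zeta$, with independent Poisson
summands of intensity measures $q\lambda$, $(p-q)\lambda$ and $(1-p)\lambda$. By
\eqref{eq:cond} and the tower property, for $\lambda$-almost every $x$,
\[
\E[G_p(\xi_q+\chi)\mid\xi_q]=G_q(\xi_q),\qquad
\E[D_xG_p(\xi_q+\chi)\mid\xi_q]=D_xG_q(\xi_q).
\]
The law of total variance gives $v(p)-v(q)=\E\Var(G_p(\xi_q+\chi)\mid\xi_q)$.
Applying Lemma \ref{lem:two} to $\chi$ with $\xi_q$ fixed, and averaging, we get
\[
(p-q)\,c(q)\le v(p)-v(q)\le(p-q)\,c(p).
\]
In particular, $c$ is non-decreasing, so $C_t(F)$ is non-increasing in $t$. Summing
over any partition of $[0,1]$ places $v(1)-v(0)$ between the lower and upper
Riemann sums of the bounded monotone function $c$. Therefore
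\[
\Var F(\eta)=\int_0^1c(p)\,\dd p=\int_0^\infty e^{-t}C_t(F)\,\dd t .
\]

For the second equality, return to \eqref{eq:split}, where $\xi=\eta\cap\eta^t$ has
intensity measure $e^{-t}\lambda$. Fix $\zeta$ and $\zeta'$, apply \eqref{eq:mecke}
to $\xi$ with $h(x,\mu)=D_xF(\mu+\zeta)D_xF(\mu+\zeta')$, and average. This is
permitted because $C_t(F)$ converges absolutely, and it yields
\begin{equation}\label{eq:pivotal}
\E\sum_{x\in\eta\cap\eta^t}D_x^-F(\eta)\,D_x^-F(\eta^t)=e^{-t}C_t(F).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sets}]
By assumption, the summand in \eqref{eq:pivotal} is the indicator of
$x\in A^0\cap A^t$. Thus $\E|A^0\cap A^t|=e^{-t}C_t(F)$, and at $t=0$ this reads
$\E|A^0|=\En(F)$. The remaining assertions follow by substituting into Theorem
\ref{thm:var} and Definition \ref{def:chaos}.
\end{proof}

\subsection{Proof of the Poincar\'e inequality}\label{sec:proofpoincare}

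This is a standard tensorisation argument, included for completeness. The relation
between \eqref{eq:poincare} and the Efron--Stein inequality \cite{ES} is pointed
out in \cite{LP11}, and the final truncation is as in
\cite[Proposition 2.5]{LPS}.

Suppose first that $|F|\le K$ and $L:=\lambda(\X)<\infty$. Write
$\eta=\eta_1+\dots+\eta_n$, with independent Poisson summands of intensity measure
$\lambda/n$. We use the Efron--Stein inequality in the form
\[
\Var F(\eta)\le\sum_{i=1}^n\E\Delta_i^2=n\,\E\Delta_1^2,\qquad
\Delta_i:=F(\eta)-F(\eta-\eta_i).
\]
To see it, consider Doob martingales with respect to $\eta_1,\dots,\eta_n$. Since
$F(\eta-\eta_i)$ is a function of $(\eta_j)_{j\ne i}$, the martingales of $F(\eta)$
and $\Delta_i$ have the same $i$th increment. Its second moment is at most
$\E\Delta_i^2$, and the increments are orthogonal.

Now $\Delta_1=0$ if $\eta_1$ is empty. By \eqref{eq:mecke} applied to $\eta_1$,
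\[
\E\big[\one\{\eta_1(\X)=1\}\Delta_1^2\big]
=\frac1n\,\E\int_\X\one\{\eta_1(\X)=0\}(D_xF(\eta))^2\,\lambda(\dd x)
\le\frac{\En(F)}n .
\]
The event $\{\eta_1(\X)\ge2\}$ has probability at most $L^2/(2n^2)$, and
$\Delta_1^2\le4K^2$. Hence $\Var F(\eta)\le\En(F)+2K^2L^2/n$, and letting
$n\to\infty$ gives \eqref{eq:poincare}.

Next let $F$ be bounded and $\lambda$ be $\sigma$-finite. Choose $B_k\uparrow\X$
with $\lambda(B_k)<\infty$, and put $H_k(\mu)=\E F(\mu+\eta|_{\X\setminus B_k})$.
As in \eqref{eq:cond}, $H_k(\eta|_{B_k})$ and $D_xH_k(\eta|_{B_k})$ are the
conditional expectations of $F(\eta)$ and $D_xF(\eta)$ given $\eta|_{B_k}$. The
previous case and Jensen's inequality give $\Var H_k(\eta|_{B_k})\le\En(F)$. By
martingale convergence, $H_k(\eta|_{B_k})\to F(\eta)$ in $L^2$, which proves
\eqref{eq:poincare} for bounded $F$.

Finally, let $F\in L^2_\eta$. The truncations $F^K=\max(-K,\min(F,K))$ satisfy
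$|D_xF^K|\le|D_xF|$ and converge to $F$ in $L^2_\eta$ as $K\to\infty$. This gives
\eqref{eq:poincare} in general. \qed

\end{document}
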